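# Aligning multi-way data: what the tubes of Sparse Submodule Clustering contain

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask what is stored in the coefficients computed by Sparse Submodule Clustering (SSmC), the t-product version of Sparse Subspace Clustering (SSC) due to Kernfeld, Aeron and Kilmer. These coefficients are tubes, and the algorithm keeps only their norms. We consider images that come from ordinary subspaces and are then moved by unknown cyclic shifts. Under a rank condition, whenever SSmC makes no false connection, each tube has at most one nonzero entry. Its position is the relative shift of two images, and its value is the coefficient that SSC would have found on the aligned data.

We give a necessary and sufficient condition for this to happen, and we show that the conclusion is stable under noise. For $L$ random $d$-dimensional subspaces of wide $H\times D$ images, evenly sampled, the condition becomes the sharp threshold $\rho^2>\frac1{H-d}-\frac1{(L-1)d}$, where $\rho$ measures sampling density. No arrangement of subspaces improves the right side beyond a factor $1-d/H$. Past the threshold the norms of the tubes contain false connections. We prove that, for wide random images, the largest entry nevertheless identifies a correct neighbor and its exact shift, whatever the dimensions, the number of clusters and the noise level.

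## 1 Introduction

Subspace clustering assumes that images of one object span a low-dimensional subspace. This structure is lost when the images are displaced by a few pixels. The usual remedy is to align them first, but good alignment requires knowing which images belong together.

Kernfeld, Aeron and Kilmer [1] proposed to avoid alignment. Their algorithm, SSmC, replaces the scalar coefficients of SSC [2] by tubes, which act through the t-product [3] and can express shifts. On randomly shifted digits they report a clustering error of 0.2, against 0.5 for SSC.

The existing theory is not tailored to such data. The guarantees in [1] concern disjoint submodules and conclude only that there are no false connections. Aeron and Kernfeld [4] remove disjointness, but their random data fill out entire submodules, and their condition involves an inradius whose size they leave as a conjecture. Outside this framework, subspace structure has been used for alignment by iterated linearization [5, 6]. The covariance of one shifted subspace can also be estimated from moments as the number of samples grows [7].

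As far as we can tell, nobody has asked what the tubes themselves are. *On shifted images from ordinary subspaces, does SSmC find the shifts, and what does it pay for not being told them?*

**Our contributions:** We describe the model in Section 3 and answer both questions in Section 4. Theorem 1 is an elementary observation: a solution without false connections is an exact alignment. Theorems 2 and 3 characterize when such a solution exists and treat noise. The generated submodules may intersect or even coincide. Theorem 4 computes the exact threshold for random subspaces, simultaneously for all data sets on them, and Theorem 5 shows that no subspaces do much better. Theorem 6 shows that the peaks of the tubes remain correct after their norms have failed. Section 5 gives examples, and the proofs are in the Appendix.

## 2 Background and Preliminaries

### 2.1 Sparse Subspace Clustering

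SSC writes each point as a combination of the others with least $\ell_1$ norm. Restricted to vectors $g_j\in\mathbb R^d$, $j\in I$, from the cluster of $g_i$, the problem and its dual are

$$p_i=\min\Big\{\|a\|_1:\sum_{j\in I}a_jg_j=g_i\Big\}=\max\big\{\nu^\top g_i:\ |\nu^\top g_j|\le1\ \ \forall j\in I\big\}.\tag{1}$$

The cluster is in *general position* if it has at least $d+1$ points and any $d$ of them are independent. In that case the $g_j$ in the support of any feasible $a$ span $\mathbb R^d$. Complementary slackness gives $\nu^\top g_j=\operatorname{sign}(a_j)$ on the support of an optimal $a$, so the maximizer $\nu_i$ is unique. It is the dual point of Soltanolkotabi and Candès [8].

**Definition 1.** The *facet distance* of point $i$ is $\rho_i=1/\|\nu_i\|_2$.

This is the distance from the origin to the hyperplane of the facet of $\operatorname{conv}\{\pm g_j:j\in I\}$ met by the ray through $g_i$. It is at least the inradius of that polytope. For unit vectors it tends to 1 as the sample becomes dense.

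Unit vectors $u_1,\dots,u_n\in\mathbb R^d$ form a *tight frame* if $\frac1n\sum u_ju_j^\top=I_d/d$.

### 2.2 The t-product

Let $\mathbb K_D$ be the ring of real tubes $\mathbf c=(\mathbf c(t))_{t\in\mathbb Z_D}$ under circular convolution $*$. The unit spike at $s$ is $\boldsymbol\delta_s$, and $\boldsymbol\delta_0$ is the identity. An $H\times n\times D$ tensor is a matrix in $\mathbb K_D^{H\times n}$, and the t-product is matrix multiplication over $\mathbb K_D$. An $H\times D$ image is an oriented matrix $\mathcal X\in\mathbb K_D^H$, and $\mathcal X*\boldsymbol\delta_s$ is that image shifted by $s$ columns.

The discrete Fourier transform along the tubes turns a tensor into $D$ complex matrices, its *faces*. Faces $k$ and $D-k$ are conjugate. The t-product multiplies faces, and the tensor transpose $\top$ takes their adjoints [3]. The squared Frobenius norm of a tensor is the average of the squared norms of its faces. For the Euclidean inner product,

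$$\langle\mathcal X*\mathbf c,\mathcal Z\rangle=\langle\mathbf c,\mathcal X^\top*\mathcal Z\rangle .$$

A tube $\mathbf h$ is *all-pass* if $\mathbf h^\top*\mathbf h=\boldsymbol\delta_0$. Multiplication by such a tube is an isometry. Shifts are all-pass, and for odd $D$ so are band-limited sub-pixel shifts.

We call a tensor *Gaussian* if its entries are independent $N(0,1/D)$. Its faces with $0\le k\le D/2$ are then independent. They are standard complex Gaussian matrices, except that faces $0$ and $D/2$ are standard real ones.

## 3 Generative model: Union of shifted subspaces

There are $L$ clusters. Cluster $\ell$ has a *template tensor* $\mathcal V_\ell\in\mathbb K_D^{H\times d_\ell}$. For $g\in\mathbb R^{d_\ell}$, we write $\mathcal V_\ell\,g=\mathcal V_\ell*(g\boldsymbol\delta_0)$ for the ordinary linear combination of its lateral slices. These combinations form a subspace $E_\ell$. The aligned and the observed images are

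$$\mathcal X_j=\mathcal V_{\ell(j)}\,g_j,\qquad \mathcal Y_j=\mathcal X_j*\mathbf h_j,\qquad j=1,\dots,N,$$

where the $\mathbf h_j$ are arbitrary all-pass tubes. Only the $\mathcal Y_j$ are known. The main case is that of *integer shifts*, $\mathbf h_j=\boldsymbol\delta_{s_j}$.

**Definition 2.** Cluster $\ell$ is *free* if the lateral slices of $\mathcal V_\ell$ are linearly independent over $\mathbb K_D$, that is, if every face of $\mathcal V_\ell$ has full column rank.

### 3.1 Shifted subspaces inside submodules

Generic templates are free when $d_\ell\le H$. The cluster then lies in a free submodule of dimension $d_\ell$, but occupies only a thin part of it. Disjointness of these submodules, as assumed in [1], would force $d_\ell+d_m\le H$. We make no such assumption.

## 4 Alignment by Sparse Submodule Clustering

### 4.1 The Algorithm

Fix an image $i$. Let $I$ index the other images of its cluster and $J$ the images of all other clusters. The program analyzed in [1] is

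$$\min\sum_{j\ne i}\|\mathbf c_j\|_F\quad\text{s.t.}\quad\sum_{j\ne i}\mathcal Y_j*\mathbf c_j=\mathcal Y_i.\tag{2}$$

We call a solution *pure* if $\mathbf c_j=0$ for all $j\in J$. We leave the program unchanged and read its output differently.

> **Algorithm 1.** Joint clustering and alignment
>
> **Input:** images $\mathcal Y_1,\dots,\mathcal Y_N$.
>
> 1. Solve (2) for each $i$. If $\mathbf c_j\neq0$, join $i$ to $j$ and estimate $s_i-s_j$ by the position of the largest entry of $|\mathbf c_j|$.
> 2. In each connected component, undo the estimated shifts along a spanning tree.
> 3. Merge two components if the span of one is a shift of the span of the other, and undo that shift.
>
> **Output:** clusters and aligned images.

Step 3 adapts the merging step of [2, 9].

### 4.2 Performance Guarantees

The first three theorems are deterministic and hold for all $H$ and $D$.

**Theorem 1.** *Suppose the cluster of $i$ is free. Every pure minimizer of (2) has the form*

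$$\mathbf c_j=a_j\;\mathbf h_j^\top*\mathbf h_i,\qquad j\in I,$$

*where $a$ solves (1). For integer shifts, $\mathbf c_j=a_j\boldsymbol\delta_{s_i-s_j}$. If all minimizers are pure, they correspond in this way exactly to the minimizers of SSC run on all the aligned images.*

For $d_\ell=1$ this is essentially the cross-relation of blind channel identification [10]. The mechanism is also the one by which a rank-one joint sparse recovery problem reduces to a single vector [11].

In Theorems 2–5 and the corollaries, all clusters are assumed to be in general position.

**Definition 3.** For an image $i$ in a free cluster $\ell$, let

$$\gamma_i=\min\Big\{\max_{j\in J}\|\mathcal X_j^\top*\mathcal Z\|_F\ :\ \mathcal Z\in\mathbb K_D^H,\ \ \mathcal V_\ell^\top*\mathcal Z=\nu_i\boldsymbol\delta_0\Big\},$$

with $\gamma_i=0$ if $J$ is empty.

Freeness makes the constraint feasible, and $\gamma_i$ does not depend on the shifts. Dual conditions of this general kind are standard [4, 8, 12]. The useful feature here is that the unknown dual tubes are replaced by the dual point of ordinary SSC.

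**Theorem 2.** *Suppose the cluster of $i$ is free. Then (2) has a pure minimizer if and only if $\gamma_i\le1$. If $\gamma_i<1$, every minimizer is pure.*

**Corollary 1.** *Suppose the shifts are integers, all clusters are free, no $E_\ell$ is a shift of another, and $\gamma_i<1$ for all $i$. Then Algorithm 1 returns the true clusters and the aligned images, up to one shift per cluster.*

**Corollary 2.** *Suppose each $\mathcal V_\ell^\top*\mathcal V_\ell$ is the identity tensor and all $\|g_j\|_2=1$. Let $\mu$ be the maximum of $\|\mathcal X'^\top*\mathcal X\|_F$ over unit-norm $\mathcal X\in E_\ell$ and $\mathcal X'\in E_m$ with $\ell\ne m$. Then $\gamma_i\le\mu/\rho_i$. Moreover, $\mu<1$ unless a nonzero image in one subspace is an all-pass multiple of an image in another.*

The authors of [1] point out that SSmC cannot separate clusters made of shifted copies of each other. Corollary 2 is a converse for orthonormal templates. If there are no all-pass copies, every sufficiently dense sample is clustered and aligned exactly.

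We next add noise and use the penalized program of [1], with its row penalty set to zero.

**Theorem 3.** *Suppose the cluster of $i$ is free and $\gamma_i<1$. Let $\mathcal Z$ attain $\gamma_i$, and let $K$ be the largest norm of a face of $\mathcal Z$. Let $\mathcal Y_j=\mathcal X_j*\boldsymbol\delta_{s_j}+\mathcal N_j$ with $\|\mathcal N_j\|_F\le\varepsilon$, and put $\beta=\lambda_g\varepsilon^2(1+p_i)^2$. Every minimizer of*

$$\sum_{j\ne i}\|\mathbf c_j\|_F+\lambda_g\Big\|\mathcal Y_i-\sum_{j\ne i}\mathcal Y_j*\mathbf c_j\Big\|_F^2$$

*satisfies*

$$\sum_{j\in I}\big(\|\mathbf c_j\|_F-|\mathbf c_j(s_i-s_j)|\big)+(1-\gamma_i)\sum_{j\in J}\|\mathbf c_j\|_F\ \le\ \beta+K\varepsilon(1+p_i+\beta)+\frac{K^2}{4\lambda_g}.$$

A tube that peaks at a wrong position has $|\mathbf c_j(s_i-s_j)|\le\|\mathbf c_j\|_F/\sqrt2$. So for $\lambda_g$ of order $1/\varepsilon$, the edges with a wrong cluster or a wrong shift have total weight $O(\varepsilon)$.

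We now compute $\gamma_i$ for random subspaces. Let $L\ge2$, fix a cluster $\ell$ with $d_\ell<H$, and put

$$r=H-d_\ell,\qquad M=\sum_{m\ne\ell}d_m .$$

Regard the $g_j$, $j\in J$, as vectors in $\mathbb R^M=\bigoplus_{m\ne\ell}\mathbb R^{d_m}$, and let $C_\ell=\operatorname{conv}\{g_jg_j^\top:j\in J\}$.

**Definition 4.** Let $\zeta\in\mathbb C^M$ and $\Omega\in\mathbb C^{M\times r}$ be independent and standard Gaussian. Set

$$\phi(\Sigma)=\mathbb E\min_{x\in\mathbb C^r}\|\Sigma^{1/2}(\zeta+\Omega x)\|_2^2,\qquad \kappa_\ell^2=\frac1r\max_{\Sigma\in C_\ell}\phi(\Sigma).$$

The function $\phi$ is the mean squared error of the rank-$r$ randomized range finder [13] applied to $\Sigma^{1/2}$.

**Theorem 4.** *Let the template tensors be independent and Gaussian, and consider data with all $\|g_j\|_2\le1$.*

*(a) Fix $H,d_1,\dots,d_L$ and $\varepsilon>0$. With probability tending to one as $D\to\infty$,*

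$$\big|\rho_i^2\gamma_i^2-\kappa_\ell^2\big|\le\varepsilon$$

*simultaneously for all data sets of all sizes and all $i$ in cluster $\ell$. Hence every minimizer of (2) is pure, and is given by Theorem 1, if $\rho_i^2>\kappa_\ell^2+\varepsilon$. No minimizer is pure if $\rho_i^2<\kappa_\ell^2-\varepsilon$.*

*(b) We have*

$$\kappa_\ell^2\le\Big(\frac1r-\frac1M\Big)_+,$$

*with equality when the $g_j$ of each other cluster form a tight frame.*

*(c) Fix the $g_j$, any $D\ge1$, and $0<\tau<r/2$. With probability at least $1-N(N+D)e^{-\tau}$, every $i$ in cluster $\ell$ satisfies*

$$\rho_i\gamma_i\le\frac{1+\sqrt{2\tau/D}}{\sqrt r-\sqrt{2\tau}} .$$

Since $\kappa_\ell<1$, dense samples from any number of clusters of dimension up to $H-1$ are aligned exactly once $D$ is large. At $D=1$, part (c) asks for $\rho_i^2\gtrsim(\log N)/r$, the type of condition behind the fully random guarantee in [8]. When $D,r\gg\log N$ and $r\gg\log D$, the logarithm disappears, and for $M\gg r$ the bound matches the sharp threshold.

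SSC on the aligned images succeeds almost surely as soon as $\sum d_\ell\le HD$, because the subspaces are then independent [2]. In contrast, the threshold in Theorem 4 does not involve $D$. The price of unknown shifts for SSmC is that the ambient dimension is effectively $H$ rather than $HD$. The next result shows that no choice of templates avoids this.

**Theorem 5.** *Let $D$ be arbitrary, and let $L\ge2$ arbitrary free clusters all have dimension $d$. Suppose that in each cluster the vectors $g_j$ form a tight frame, and so do the vectors $\rho_j\nu_j$. Then*

$$\max_i\ \rho_i^2\gamma_i^2\ \ge\ \frac{Ld-H}{H(L-1)d}.$$

For $d<H<Ld$, the right side is exactly $1-d/H$ times the threshold in Theorem 4(b).

Our last theorem applies on both sides of the threshold. It needs neither freeness nor general position, so $d_\ell>H$ and even $H=1$ are allowed.

**Theorem 6.** *Fix $H$, $N$, the dimensions $d_\ell$, the labels, unit vectors $g_j$, and $\sigma\ge0$. Let*

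$$\mathcal Y_j=(\mathcal X_j+\sigma\mathcal N_j)*\boldsymbol\delta_{s_j},$$

*where the templates and the $\mathcal N_j$ are independent Gaussian tensors and the shifts are arbitrary. If $\sigma>0$, assume $N\ge H+2$. If $\sigma=0$, assume that the $g_j$, $j\neq i$, span more than $H$ dimensions in $\bigoplus_\ell\mathbb R^{d_\ell}$. Then the following hold as $D\to\infty$.*

*(a) For each $\varepsilon>0$, with probability tending to one, every minimizer of (2) has $|\mathbf c_j(t)|\le\varepsilon$ whenever $j\in J$ or $t\ne s_i-s_j$.*

*(b) Suppose $I\neq\emptyset$ and $g_i^\top g_j\ne0$ for all $j\in I$. There is an $\alpha>0$, independent of $D$, such that with probability tending to one every minimizer has $\max_{j\in I}|\mathbf c_j(s_i-s_j)|\ge\alpha$.*

Thus false connections are spread thinly along their tubes, while at least one true connection has a spike at the correct shift. Taking Frobenius norms erases this distinction.

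Program (2) is unchanged when all images are multiplied on the left by one invertible tensor. Theorems 4 and 6 therefore also hold when the templates and the noise share any nonsingular shift-invariant covariance, however ill-conditioned.

## 5 Worked Examples

**(1) The tubes are not cross-correlations.** For wide Gaussian images, cross-correlation also finds integer shifts, so Theorems 4 and 6 describe SSmC rather than the difficulty of that model. In general the two methods differ. Take $D\geq2$ and one cluster with

$$\mathcal V=\begin{bmatrix}\boldsymbol\delta_0&\boldsymbol\delta_1\\0&\boldsymbol\delta_0\end{bmatrix}.$$

Let $\mathcal X_1,\mathcal X_2$ be its slices and $\mathcal X_3=\mathcal X_1+\mathcal X_2$. The cross-correlation $\mathcal X_1^\top*\mathcal X_2=\boldsymbol\delta_1$ is a perfect spike at the wrong position. Every face has determinant one, so Algorithm 1 is exact.

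**(2) The smallest clusters.** Let each cluster consist of the $d+1$ unit vertices of a regular simplex, with $d<H$. Then $\nu_i=d\,g_i$ and $\rho_i=1/d$. For Gaussian templates and large $D$, all minimizers are pure if

$$\frac1{d^2}>\frac1{H-d}-\frac1{(L-1)d},$$

and none is pure if the inequality is strictly reversed. So this holds for every number of clusters precisely when $d(d+1)\le H$.

**(3) Two clusters in the same submodule.** Let $H=d=2$ and $D\ge2$. Let $\mathcal V_1$ be the identity tensor. Obtain $\mathcal V_2$ from it by replacing face $0$ with a rotation through $90^\circ$. Both generate $\mathbb K_D^2$, but

$$\mu^2=\max_\theta\frac{\sin^2\theta+(D-1)\cos^2\theta}{D}=1-\frac1D .$$

Sample each cluster along $n>\pi\sqrt D$ equally spaced lines. Then $\rho_i=\cos(\pi/n)>\mu$, so no edge joins the two clusters. After a generic rotation of one sample, any two of the $2n$ images generate $\mathbb K_D^2$.

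Hence the SSmC graph of normalized data in general position on one two-dimensional submodule can be disconnected. For SSC this first happens in dimension four [14].

## 6 Conclusions and Future work

On shifted subspaces, SSmC solves an alignment problem along with the clustering problem, and the alignment can be read from coefficients that are already computed. We determined when the solution is exact and showed what remains correct when it is not.

Theorem 6 gives no rate, and we have run no experiments. It would be useful to know how wide the images must be in practice, and whether affinities built from the largest entries of the tubes outperform those built from their Frobenius norms.

## 7 Appendix

The substitution $\mathbf c_j\mapsto\mathbf h_j*\mathbf c_j*\mathbf h_i^\top$ preserves the norms of the tubes and of the residual, and replaces each $\mathcal Y_j$ by $\mathcal Y_j*\mathbf h_j^\top$. In the proofs of the theorems we therefore assume that all $\mathbf h_j=\boldsymbol\delta_0$. We write $\mathcal V$ for the template tensor of the cluster of $i$.

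### 7.1 Proof of Theorem 1

For a pure solution, the constraint is $\mathcal V*\big(\sum_{j\in I}g_j\mathbf c_j-g_i\boldsymbol\delta_0\big)=0$. By freeness it is equivalent to

$$\sum_{j\in I}g_j\mathbf c_j(0)=g_i,\qquad\sum_{j\in I}g_j\mathbf c_j(t)=0\quad(t\ne0).$$

Setting all entries with $t\ne0$ to zero preserves feasibility. It strictly lowers the objective unless those entries were already zero. So a pure minimizer has $\mathbf c_j=a_j\boldsymbol\delta_0$, and on such solutions (2) is (1).

SSC on all the aligned images is (2) restricted to multiples of $\boldsymbol\delta_0$. If every minimizer of (2) is pure, then every minimizer lies in this restricted set, and the two problems have the same minimizers. ∎

### 7.2 Proof of Theorem 2 and its corollaries

Let $\mathcal Z$ attain $\gamma_i$. For $j\in I\cup\{i\}$ we have $\mathcal X_j^\top*\mathcal Z=(g_j^\top\nu_i)\boldsymbol\delta_0$. Hence $\langle\mathcal X_i,\mathcal Z\rangle=p_i$, and for any tubes,

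$$\Big\langle\sum_{j\ne i}\mathcal X_j*\mathbf c_j,\mathcal Z\Big\rangle\le\sum_{j\in I}|\mathbf c_j(0)|+\gamma_i\sum_{j\in J}\|\mathbf c_j\|_F.\tag{3}$$

For feasible tubes the left side equals $p_i$, which is the cost of the pure solution supplied by (1). If $\gamma_i\le1$, that solution is therefore optimal. If $\gamma_i<1$, every solution that is not pure costs more.

Conversely, suppose there is a pure minimizer. By Theorem 1 it is $a_j\boldsymbol\delta_0$, with $a$ solving (1). The objective is finite and convex and the constraints are affine, so there is a Lagrange multiplier $\mathcal Z$. It satisfies $\|\mathcal X_j^\top*\mathcal Z\|_F\le1$ for all $j\ne i$, and $\mathcal X_j^\top*\mathcal Z=\operatorname{sign}(a_j)\boldsymbol\delta_0$ when $a_j\ne0$. Thus

$$g_j^\top\big(\mathcal V^\top*\mathcal Z-\nu_i\boldsymbol\delta_0\big)=0\quad\text{whenever }a_j\ne0 .$$

These $g_j$ span $\mathbb R^{d_\ell}$, so $\mathcal V^\top*\mathcal Z=\nu_i\boldsymbol\delta_0$ and $\gamma_i\le1$. ∎

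*Proof of Corollary 1.* By Theorems 1 and 2, all edges and estimated shifts in Step 1 are correct. A component contains the support of a representation, so after Step 2 it spans a shift of its $E_\ell$. Step 3 therefore merges exactly the components of the same cluster.

The merging shift is unique. Indeed, $E_\ell*\boldsymbol\delta_s=E_\ell$ gives $\mathcal V_\ell*(I_{d_\ell}\boldsymbol\delta_s-R\boldsymbol\delta_0)=0$ for some real matrix $R$, and freeness forces $s=0$. ∎

*Proof of Corollary 2.* The tensor $\mathcal Z=\mathcal V\nu_i\in E_\ell$ is admissible and has norm $1/\rho_i$, so $\gamma_i\le\mu/\rho_i$. The faces $x_k,x_k'$ of unit-norm $\mathcal X\in E_\ell$ and $\mathcal X'\in E_m$ are unit vectors. Hence

$$\|\mathcal X'^\top*\mathcal X\|_F^2=\frac1D\sum_k|x_k'^*x_k|^2\le1 .$$

If equality holds, then $\mathbf h=\mathcal X'^\top*\mathcal X$ is all-pass and $\mathcal X=\mathcal X'*\mathbf h$. The maximum defining $\mu$ is attained, which proves the claim. ∎

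### 7.3 Proof of Theorem 3

Let $S=\sum_j\|\mathbf c_j\|_F$, and let $\mathcal R$ be the residual of the minimizer. The solution supplied by (1) has a residual of norm at most $\varepsilon(1+p_i)$, so

$$S+\lambda_g\|\mathcal R\|_F^2\le p_i+\beta.\tag{4}$$

We have $\|\mathcal Z\|_F\le K$ and $\|\mathcal N_j^\top*\mathcal Z\|_F\le K\varepsilon$. Take the inner product of $\mathcal Z$ with

$$\mathcal X_i=\sum_{j\ne i}\mathcal X_j*\mathbf c_j+\sum_{j\ne i}\mathcal N_j*\mathbf c_j-\mathcal N_i+\mathcal R .$$

By (3),

$$p_i\le\sum_{j\in I}|\mathbf c_j(0)|+\gamma_i\sum_{j\in J}\|\mathbf c_j\|_F+K\varepsilon(1+S)+K\|\mathcal R\|_F .$$

The quantity to be bounded is thus at most $S-p_i+K\varepsilon(1+S)+K\|\mathcal R\|_F$. Now apply (4) and the inequality $Kx-\lambda_gx^2\le K^2/(4\lambda_g)$. ∎

### 7.4 Proof of Theorem 4

**Separating the faces.** Let $V_k$ be the faces of $\mathcal V$. Let $B_k\in\mathbb C^{H\times M}$ be the faces of the other templates placed side by side. Put $u=\rho_i\nu_i$, a unit vector, and

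$$\psi_k(u,\Sigma)=\min\{\|\Sigma^{1/2}B_k^*z\|_2^2:\ V_k^*z=u\}.$$

If $\mathcal Z$ has faces $z_k$, then

$$\max_{j\in J}\|\mathcal X_j^\top*\mathcal Z\|_F^2=\max_{\Sigma\in C_\ell}\frac1D\sum_kz_k^*B_k\Sigma B_k^*z_k .$$

The average is convex in $\mathcal Z$ and linear in $\Sigma$, and $C_\ell$ is compact and convex. By the minimax theorem we may minimize over $\mathcal Z$ first. Since $u$ and $\Sigma$ are real, the facewise minimizers can be chosen conjugate symmetric. For any free cluster, random or not, we obtain

$$\rho_i^2\gamma_i^2=\max_{\Sigma\in C_\ell}\frac1D\sum_k\psi_k(u,\Sigma).\tag{5}$$

**Part (a).** Consider one complex face and drop the index $k$. The feasible vectors are $z_0+Ux$, where $z_0=V(V^*V)^{-1}u$ and the $r$ columns of $U$ are an orthonormal basis of $\ker V^*$. Given $V$, the quantities $B^*z_0/\|z_0\|_2$ and $B^*U$ are independent and standard Gaussian, since $z_0\perp\ker V^*$. By Lemma 1,

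$$\mathbb E\,\psi(u,\Sigma)=\mathbb E\|z_0\|_2^2\;\phi(\Sigma)=\phi(\Sigma)/r .$$

We apply Lemma 2 on the compact set $\{\|u\|_2=1,\ \Sigma\succeq0,\ \operatorname{tr}\Sigma\le1\}$. There $\psi\le\|B\|_F^2\operatorname{tr}(V^*V)^{-1}$, which is integrable by independence and Lemma 1. Continuity at a fixed $(u,\Sigma)$ holds almost surely, for one of two reasons.

- If $\operatorname{rank}\Sigma\ge r$, then $\Sigma^{1/2}B^*U$ almost surely has full column rank, so the least-squares residual is continuous there.
- If $\operatorname{rank}\Sigma<r$, then $\Sigma^{1/2}B^*U$ almost surely has the same range as $\Sigma^{1/2}$, so $\psi(u,\Sigma)=0$. An infimum of nonnegative continuous functions is continuous wherever it vanishes.

The real faces obey the same bound. It is almost surely finite and its law does not depend on $D$, so their contribution to (5) tends to zero uniformly in probability. Hence $\frac1D\sum_k\psi_k(u,\Sigma)\to\phi(\Sigma)/r$ in probability, uniformly on the compact set. That set does not depend on the data, so (5) and Theorem 2 give (a).

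**Part (b).** The function $\phi$ is an expectation of a minimum of linear functions of $\Sigma$. It is therefore concave and homogeneous. It is also invariant under orthogonal conjugation. Averaging over the orthogonal group gives, for $\operatorname{tr}\Sigma\le1$,

$$\phi(\Sigma)\le\phi(I_M/M)=(M-r)_+/M .$$

If every other cluster is a tight frame, then $I_M/M\in C_\ell$ and the bound is attained.

**Part (c).** Let $\mathcal Z$ have faces $V_k(V_k^*V_k)^{-1}u$. By Lemma 1, the reciprocal of the norm of a face is distributed as the norm of a standard Gaussian vector of length $r+1$. That norm has mean at least $\sqrt r$. By Gaussian concentration, outside an event of probability $De^{-\tau}$, all faces have norm at most $K=(\sqrt r-\sqrt{2\tau})^{-1}$.

The map $\mathcal X\mapsto\mathcal X^\top*\mathcal Z$ then has rank at most $D$ and norm at most $K$. For $j\in J$, the image $\mathcal X_j$ is independent of $\mathcal Z$ and has independent Gaussian entries of variance at most $1/D$. Gaussian concentration gives $\|\mathcal X_j^\top*\mathcal Z\|_F\le K(1+\sqrt{2\tau/D})$ outside an event of probability $e^{-\tau}$. A union bound over $i$ and $j$ finishes the proof. ∎

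### 7.5 Proof of Theorem 5

The argument is a trace bound in the style of Welch [15]. Here $M=(L-1)d$ and $I_M/M\in C_\ell$ for every $\ell$.

Fix a face $k$, and let $W\in\mathbb C^{H\times Ld}$ contain that face of all the templates. Let $P$ be the orthogonal projection onto the range of $W^*$. Its $d\times d$ diagonal blocks $P_\ell$ are invertible by freeness, and $\sum_\ell\operatorname{tr}P_\ell\le H$.

The least squared norm of a vector in the range of $P$ whose $\ell$-th block equals $u$ is $u^\top P_\ell^{-1}u$. Therefore, for cluster $\ell$,

$$\psi_k(u,I_M/M)=\frac{u^\top P_\ell^{-1}u-1}{M}.$$

Average this over the tight frame $u=\rho_i\nu_i$ of cluster $\ell$, and then over $\ell$. The inequality between the arithmetic and harmonic means of the $Ld$ eigenvalues of the blocks gives

$$\frac1M\Big(\frac1{Ld}\sum_\ell\operatorname{tr}P_\ell^{-1}-1\Big)\ge\frac1M\Big(\frac{Ld}{H}-1\Big).$$

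Now average over $k$ and use (5). ∎

### 7.6 Proof of Theorem 6

Let $b_j=(g_j,\sigma e_j)/\sqrt{1+\sigma^2}$ in $\bigoplus_\ell\mathbb R^{d_\ell}\oplus\mathbb R^N$. These are unit vectors, and those from different clusters are orthogonal. The $b_j$ with $j\ne i$ span more than $H$ dimensions. Up to a common scalar, $\mathcal Y_j=\mathcal G\,b_j$ for one Gaussian tensor $\mathcal G$.

We use the standard description of a group norm by weighted least squares [16]. For fixed weights the faces decouple, and we will show that every minimizer is close to one of finitely many weighted solutions.

**Weighted solutions.** For nonnegative weights $w=(w_j)_{j\ne i}$, let $|w|=\sum w_j$ and $\Sigma_w=\sum w_jb_jb_j^\top$. For a face $G$, put $y_j=Gb_j$, $A_w=G\Sigma_wG^*$, and

$$f(w)=\sup_z\ \big(2\operatorname{Re}z^*y_i-z^*A_wz\big)\in[0,\infty].$$

This function is lower semicontinuous, nonincreasing in each weight, and homogeneous of degree $-1$. It equals $y_i^*A_w^{-1}y_i$ when $A_w$ is invertible, which holds almost surely if all weights are positive. For such weights $\xi_j^w=w_jy_j^*A_w^{-1}y_i$ solves $\sum\xi_jy_j=y_i$, and every solution $\xi$ satisfies

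$$\sum_j\frac{|\xi_j|^2}{w_j}=f(w)+\sum_j\frac{|\xi_j-\xi_j^w|^2}{w_j}.\tag{6}$$

Let $\mathbf c_j^w$ be the real tube whose faces are the $\xi_j^w$. Let $F_D(w)$ be the average of $f(w)$ over the faces. For a complex face, define

$$F(w)=\mathbb Ef(w),\qquad T_w=\mathbb E\,G^*A_w^{-1}G\quad(w>0).$$

Both are finite for $w>0$. To see this, let $\Pi$ project onto the range of $\Sigma_w$, so that $A_w$ dominates a positive multiple of $G\Pi G^*$. For a unit vector $u$, split $Gu=G\Pi u+G(I-\Pi)u$. The quadratic form of $(G\Pi G^*)^{-1}$ is at most 1 on the first part. The second part is independent of $G\Pi$, so the form has mean at most $H/(\operatorname{rank}\Pi-H)$ on it, by Lemma 1.

By Fatou's lemma $F$ is lower semicontinuous. It therefore attains a finite minimum $F_*$ on the simplex $\{|w|=1\}$.

**The mean of a weighted solution.** For $w>0$, let

$$m_j^w=\mathbb E\,\xi_j^w=w_jb_j^\top T_wb_i .$$

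This is real because $\overline G$ has the law of $G$. If a unitary matrix $Q$ commutes with $\Sigma_w$, then replacing $G$ by $GQ$ shows that $Q$ commutes with $T_w$. It follows that $T_w$ commutes with $\Sigma_w$. Taking $Q$ to be the reflection in the span of the $b_j$, $j\in I\cup\{i\}$, gives

$$m_j^w=0\qquad(j\in J).\tag{7}$$

For a unit vector $u$ and a real $x$, we have $u^*G^*A_w^{-1}Gu\ge2x\|Gu\|_2^2-x^2u^*G^*A_wGu$. The Gaussian fourth moment formula gives

$$\mathbb E\,G^*A_wG=H^2\Sigma_w+H|w|I\preceq H(H+1)|w|I .$$

Choosing $x=1/((H+1)|w|)$ yields $T_w\succeq I/(2|w|)$. Put $q(w)=b_i^\top\Sigma_wb_i$. Since $T_w$ and $\Sigma_w$ commute,

$$\sum_{j\in I}|m_j^w|\ \ge\ \sum_jm_j^w\,b_i^\top b_j\ =\ b_i^\top\Sigma_wT_wb_i\ \ge\ \tfrac12\,q(w/|w|).\tag{8}$$

**Optimal weights use the correct cluster.** Assume the hypothesis of (b). Suppose that $w$ minimizes $F$ on the simplex and that $q(w)=0$. Then $w$ vanishes on $I$. Fix $j\in I$, so that $(y_i,y_j)$ is independent of $A=A_w$. Since $F(w)<\infty$, the matrix $A$ is almost surely invertible, and $F(w)=\mathbb E\operatorname{tr}A^{-1}$.

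Optimality and homogeneity give $F(w+xe_j)\ge F(w)/(1+x)$ for $x>0$. By the Sherman–Morrison formula,

$$\mathbb E\,\frac{|y_j^*A^{-1}y_i|^2}{1+x\,y_j^*A^{-1}y_j}=\frac{F(w)-F(w+xe_j)}{x}\le F(w).$$

Let $x\downarrow0$, use monotone convergence, and integrate over $(y_i,y_j)$:

$$\mathbb E\operatorname{tr}A^{-2}+(b_i^\top b_j)^2\,\mathbb E(\operatorname{tr}A^{-1})^2\le\mathbb E\operatorname{tr}A^{-1}.\tag{9}$$

On the other hand, $a^{-2}\ge a^{-1}+1-a$ for every $a>0$, and $\mathbb E\operatorname{tr}A=H$. Summing over the eigenvalues of $A$ gives $\mathbb E\operatorname{tr}A^{-2}\ge\mathbb E\operatorname{tr}A^{-1}$. This contradicts (9), because $b_i^\top b_j\ne0$.

So $q>0$ at every minimizer. By compactness and lower semicontinuity, there are $\eta_0,q_0>0$ such that

$$|w|=1,\ \ F(w)\le F_*+\eta_0\quad\Longrightarrow\quad q(w)\ge q_0.\tag{10}$$

**Comparison with a finite grid.** Fix $0<\eta<1$. Let $\Gamma$ be the finite set of weights whose entries are positive multiples of $\eta/N$ and whose sum is at most $1+\eta$. Choose $w'>0$ in the simplex with $F(w')\le F_*+\eta$. Such a $w'$ is obtained by mixing a minimizer with a small multiple of the uniform weights.

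By the law of large numbers and Lemma 3, with probability tending to one,

$$|F_D(w)-F(w)|\le\eta,\qquad\max_{j,t}|\mathbf c_j^w(t)-m_j^w\boldsymbol\delta_0(t)|\le\eta\tag{11}$$

for all $w\in\Gamma\cup\{w'\}$. The real faces are negligible, as before.

Assume (11), and let $(\mathbf c_j)$ be any minimizer of (2), with value $S$. The tubes $\mathbf c_j^{w'}$ are feasible, so the Cauchy–Schwarz inequality gives

$$S^2\le\sum_j\|\mathbf c_j^{w'}\|_F^2/w_j'=F_D(w')\le F_*+2\eta .$$

Round the numbers $\|\mathbf c_j\|_F/S$ up to a point $w\in\Gamma$. Averaging (6) over the faces gives

$$F_D(w)+\sum_j\frac{\|\mathbf c_j-\mathbf c_j^w\|_F^2}{w_j}=\sum_j\frac{\|\mathbf c_j\|_F^2}{w_j}\le S^2\le F_*+2\eta.\tag{12}$$

Also $F_D(w)\ge F_*/(1+\eta)-\eta$. Hence $\sum_j\|\mathbf c_j-\mathbf c_j^w\|_F^2\le2(3+F_*)\eta$, and (11) gives

$$\max_{j,t}|\mathbf c_j(t)-m_j^w\boldsymbol\delta_0(t)|\le\eta+\sqrt{2(3+F_*)\eta}.\tag{13}$$

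Since $\eta$ is arbitrary, (7) and (13) prove (a).

By (11) and (12), $F(w/|w|)=|w|F(w)\le(1+\eta)(F_*+3\eta)$. For small $\eta$, (10) and (8) then give $\max_{j\in I}|m_j^w|\ge q_0/(2N)$. Together with (13), this proves (b) with $\alpha=q_0/(4N)$. ∎

### 7.7 Lemmas Used in the Proofs of Theorems 4 and 6

All three lemmas are standard.

**Lemma 1.** *Let $G$ be an $m\times n$ standard real or complex Gaussian matrix with $m>n$, and let $u$ be a real unit vector. Then $1/(u^\top(G^*G)^{-1}u)$ is distributed as the squared norm of a standard Gaussian vector of length $m-n+1$ over the same field. In the complex case, $\mathbb E\,u^\top(G^*G)^{-1}u=1/(m-n)$ and $\mathbb E\operatorname{tr}(G^*G)^{-1}=n/(m-n)$.*

*Proof.* By invariance take $u=e_1$. The quantity is then the squared distance from the first column to the span of the others. In the complex case it has the Gamma$(m-n+1)$ law, whose reciprocal has mean $1/(m-n)$. ∎

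**Lemma 2** ([17, Lemma 2.4]). *Let $\omega_1,\omega_2,\dots$ be i.i.d. and let $\Theta$ be a compact subset of a Euclidean space. Suppose $a(\omega,\theta)$ is continuous at each $\theta\in\Theta$ with probability one, and is bounded in absolute value by an integrable function of $\omega$. Then $\sup_\theta|\frac1n\sum_{k\le n}a(\omega_k,\theta)-\mathbb Ea(\omega_1,\theta)|\to0$ in probability.*

**Lemma 3.** *If $\xi_1,\xi_2,\dots$ are i.i.d. integrable complex variables with mean zero, then*

$$\max_{t\in\mathbb Z_D}\Big|\frac1D\sum_{0<k<D/2}\xi_k\,e^{2\pi\sqrt{-1}\,kt/D}\Big|\to0\quad\text{in probability.}$$

*Proof.* Given $\eta>0$, write $\xi_k=\xi_k'+\xi_k''$, where $\xi_k'$ is bounded and centered and $\mathbb E|\xi_k''|\le\eta^2$. By Hoeffding's inequality and a union bound over $t$, the contribution of the $\xi_k'$ exceeds $\eta$ with probability at most $4De^{-cD}$, for some $c>0$. The contribution of the $\xi_k''$ is at most $\frac1D\sum|\xi_k''|$, which exceeds $\eta$ with probability at most $\eta$. ∎
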